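# Edge Service Placement for Crowds: A Minimax-Optimal Bandit Learning Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider that rents $b$ of $N$ edge sites in each of $T$ time slots must learn how demand depends on user context, while every rented site serves a crowd of up to $M$ users. For $\alpha$-Hölder demand in dimension $D$, Chen, Xu, Ren and Zhou proved a regret bound of order $bNM\,T^{(2\alpha+D)/(3\alpha+D)}\log T$. We determine the minimax regret of their problem up to a universal constant factor, jointly in $T$, $N$, $b$ and $M$, for arbitrary site-specific metric context spaces. For $b>N/2$, the lower bound needs a mild diameter condition. We then go below this worst-case limit. When users' contexts are drawn independently from unknown distributions, the leading term of the minimax regret is smaller by a factor $\sqrt M$, up to logarithms, and we prove a matching lower bound for $b\le N/2$. One algorithm attains both rates without being told which case holds.

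## I. Introduction

Shared edge computing lets an Application Service Provider (ASP) host its application at small-cell base stations (SBSs) close to its users. A limited budget forces the ASP to choose among the SBSs, and it observes demand only where it deploys the service. Placement is therefore a bandit problem.

Chen, Xu, Ren and Zhou [1] formulated this as a contextual combinatorial multi-armed bandit (CC-MAB) problem and proved a sublinear regret bound for their algorithm SEEN. They left the lower bound open and noted that their guarantee is loose when $b$ is close to $N$.

A distinctive feature of the model is that one decision serves a whole crowd. This raises two challenges. First, a rental yields up to $M$ observations, but they arrive together, so a mistake is paid for $M$ times before it can be corrected. Second, the ASP needs only the total demand of a crowd. Errors made for different users may cancel, and a sum of individual confidence bounds cannot benefit from this.

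We address the first challenge with an algorithm called MUSE (MUlti-Scale Edge placement), and both with its extension MUSE-R. For identical Hölder sites with $\alpha\le1$, put
$$k=\min\{b,N-b\},\qquad T_0=kT/N\ge1,\qquad \gamma=\frac{\alpha+D}{2\alpha+D}.$$
Our results then read as follows.

| Setting | Order of the regret | Status |
|---|---|---|
| Theorem 1 of [1] | $bNM\,T^{\frac{2\alpha+D}{3\alpha+D}}\log T$ | upper bound |
| Arbitrary crowds | $N(MT_0)^\gamma+NM\,T_0^{1-\alpha/D}$ | tight up to constants |
| Random crowds | $N(MT_0)^\gamma/\sqrt M+N\sqrt{MT_0}+NM$ | tight up to $\log^3(2NMT)$ for $b\le N/2$ |

When $\alpha=D=1$, the factor $T_0^{1-\alpha/D}$ is replaced by $\log(2T_0)$.

Section II discusses earlier work, and Section III gives the model. Sections IV and V treat arbitrary and random crowds, and Section VI concludes. The theorems are proved in the appendices.

## II. Related Work

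The separate exploration and exploitation phases of SEEN also appear in work on caching [2], volatile arms [3] and resource rental [4]. The better exponent $\gamma$ is known for ordinary contextual bandits [5]–[7]. For Lipschitz CC-MAB, Nika, Elahi and Tekin [8] obtain $\tilde O(T^{(\bar D+1)/(\bar D+2)+\epsilon})$, where $\bar D$ is an approximate optimality dimension. This is the closest nonparametric result, and we claim no novelty for the exponent of $T$ alone.

For a finite reward class $\mathcal F$, Qin and Zhang [9] obtain the minimax rate $\tilde O(\sqrt{bNT\log|\mathcal F|})$. In [5]–[9] an arm returns a single outcome, and those results do not determine how the regret depends on the crowd size. Additive costs of simultaneous observations are known for linear combinatorial bandits [10] and parallel bandits [11]. Our second term for arbitrary crowds is a nonparametric counterpart. To our knowledge, neither the constant-factor characterization nor the rate for random crowds was known.

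Several techniques are adapted from elsewhere. Removing logarithms through scale-dependent confidence levels follows MOSS [12], and pooling noise over a sum follows ESCB [13]. Our bias correction is a sample-split version of the difference estimator of survey sampling [14]. Switching to a robust algorithm after a failed test follows [15]. Our worst-case lower bound builds on the multi-scale needle-in-a-haystack idea of [16].

## III. System Model

### A. Edge System and Utility Model

We use the non-overlapping model of [1], normalized so that $\tilde u^{\max}=d^{\max}=1$. There are $N$ sites and a budget $1\le b<N$. In slot $t$, site $n$ has a crowd $\mathcal M_n^t$ of at most $M$ users. User $m$ has a context $x_m\in\mathcal X_n$ and a weight $u_m\in[0,1]$, its delay reduction. Users in different slots have different labels.

The ASP sees the current contexts and weights and rents a set $\mathcal S^t$ of at most $b$ sites. The users at these sites are *served*, and their demands $d_m\in[0,1]$ are observed. Given the crowds, demands are independent. The law of $d_m$ depends only on $(n,x_m)$, and its unknown mean is $\mu_n(x_m)$. The expected utility of a site is
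$$V_n^t=\sum_{m\in\mathcal M_n^t}u_m\mu_n(x_m).$$
The sequence of crowds is arbitrary and unknown, but it is fixed in advance and does not react to the ASP.

### B. Context Spaces

**Assumption 1 (Similarity).** Each $\mathcal X_n$ carries a known totally bounded pseudometric $\rho_n$, and $|\mu_n(x)-\mu_n(x')|\le\rho_n(x,x')$.

No relation between different sites is assumed. The Hölder condition of [1] is the case $\mathcal X_n=[0,1]^{D_n}$ and $\rho_n=L_n\|x-x'\|^{\alpha_n}$ with $\alpha_n\le1$. If $\alpha_n>1$, that condition makes $\mu_n$ constant, and we take $\rho_n=0$.

### C. Oracle Benchmark and Regret

The oracle rents a set $\mathcal S^{*t}$ of $b$ sites with the largest $V_n^t$, breaking ties by a fixed rule. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\sum_{n\in\mathcal S^{*t}}V_n^t-\sum_{n\in\mathcal S^t}V_n^t\Big).$$
Our algorithms rent exactly $b$ sites. Hence $\mathcal S^t\setminus\mathcal S^{*t}$ and $\mathcal S^{*t}\setminus\mathcal S^t$ each contain at most $k=\min\{b,N-b\}$ sites, and a slot costs at most $kM$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

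## IV. CC-MAB for Arbitrary Crowds

### A. Algorithm Structure

Let $\epsilon_j=2^{-j}$. Choose nested sets $\mathcal Z_{n,1}\subseteq\mathcal Z_{n,2}\subseteq\cdots$, where $\mathcal Z_{n,j}$ is maximal among the subsets of $\mathcal X_n$ whose pairwise distances exceed $\epsilon_j$. If the diameter of $\mathcal X_n$ exceeds $1/2$, choose $\mathcal Z_{n,1}$ with at least two points.

Assigning each context to a nearest point of $\mathcal Z_{n,j}$ gives $P_{n,j}=|\mathcal Z_{n,j}|$ *cells of level $j$*. On each of them $\mu_n$ varies by at most $2\epsilon_j$. Level $0$ has the single cell $\mathcal X_n$. Put
$$w_j=\lceil4^j/M\rceil,\qquad Q_{n,j}=w_jP_{n,j}.$$
Informally, $Q_{n,j}$ is the number of rentals needed to learn site $n$ to accuracy $\epsilon_j$. The complexity of the problem is
$$\Phi=M\sum_{j\ge1}\epsilon_j\min\Big\{kT,\ \sum_{n=1}^N\min\{T,Q_{n,j}\}\Big\}.\tag{1}$$

Let $J$ be the largest $j\ge1$ with $\sum_n\min\{T,Q_{n,j}\}\le kT$. Let $J_n$ be the largest $j\in[1,J]$ with $Q_{n,j}\le T$. Each is $0$ if there is no such $j$.

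The *minority side* $\mathcal B^t$ is $\mathcal S^t$ if $b\le N/2$, and its complement otherwise. It has $k$ sites.

Each cell $p$ of level $1\le j\le J_n$ records the demands observed in it, using a fixed order within a slot. It also keeps a counter $a(p)$ of the users that appeared in $p$ in earlier slots in which site $n$ was on the minority side. Its confidence parameter is
$$\ell(p)=\min\{\ell\in\mathbb Z:\ \ell\ge\ell_{n,j},\ a(p)<Mw_j4^\ell\},\qquad \ell_{n,j}=J_n-j+1.\tag{2}$$

The cell is *ready* if it holds at least $4^j\ell(p)$ demands. It then *offers* the mean of its first $4^j\ell(p)$ demands plus $3\epsilon_j$. At the start of slot $t$, define two functions:

- $\bar\mu_n^t(x)$ is the minimum of $1$ and the offers of the ready cells containing $x$.
- $e_n^t(x)$ is the smallest $\epsilon_j$ among those cells, or $1$ if there are none.

**Algorithm 1 (MUSE).** In each slot $t$:

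1. Observe the crowds and compute $I_n^t=\sum_{m\in\mathcal M_n^t}u_m\bar\mu_n^t(x_m)$.
2. Rent the $b$ sites with the largest $I_n^t$.
3. Record the observed demands and update the counters.

Rule (2) replaces an estimate once it has been used many times on the minority side. This limits the damage from an unlucky estimate without a union bound over cells.

### B. Analysis of the Regret

**Theorem 1 (Bound for $R(T)$).** *Under Assumption 1, MUSE satisfies $R(T)\le31\Phi$ for every sequence of crowds.*

*Proof.* See Appendix A.

**Theorem 2 (Lower bound).** *Suppose that $b\le N/2$, or that every $\mathcal X_n$ has diameter greater than $1/2$. For every algorithm there is an instance satisfying Assumption 1 on which $R(T)\gtrsim\Phi$.*

*Proof.* See Appendix B.

Thus (1) is the minimax regret, with constants that do not even depend on the dimensions of the context spaces.

**Corollary 1 (Hölder demand).** *Let all sites have Hölder parameters $\alpha\le1$, $D$ and $L\ge1$, and let $T_0=kT/N\ge1$. Up to factors depending only on $(\alpha,D,L)$, the minimax regret is*
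$$N(MT_0)^\gamma+NM\,T_0^{1-\alpha/D},$$
*with $\log(2T_0)$ in place of $T_0^{1-\alpha/D}$ if $\alpha=D=1$.*

*Proof.* Here $\Phi=NM\sum_j\epsilon_j\min\{T_0,Q_j\}$. A volume comparison gives $P_j\asymp2^{jD/\alpha}$, so $Q_j\asymp2^{j(2+D/\alpha)}/M+2^{jD/\alpha}$. Treat the two summands separately. Each gives a series that decays geometrically on both sides of the level where the summand reaches $T_0$. The only exception is the second summand when $\alpha=D=1$, where all terms before that level are equal. ∎

The second term dominates once $M$ exceeds about $T_0^{2\alpha/D}$. Beyond that point, larger crowds no longer reduce the worst-case regret per user. The rate is also symmetric under $b\leftrightarrow N-b$, which settles the large-budget case raised in [1].

For different sites with $\alpha_n\le1$, drop the cap $kT$ in (1) and apply the same calculation to each site. The exponent of $T$ is then at most $\max_n\frac{\alpha_n+D_n}{2\alpha_n+D_n}$, compared with $\max_n\frac{2\alpha_n+D_n}{3\alpha_n+D_n}$ in [1].

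The tuning of SEEN does not use $L_n$. If $L_n$ is unknown, MUSE can use $\ln T$ instead. This is valid once $\ln T\ge L_n$ and costs a polylogarithmic factor.

### C. Complexity and Scalability

Since $P_{n,j}4^j\le MT$ for $j\le J_n$, a site keeps at most $MT$ cells on at most $\log_4(MT)$ levels. A slot requires one cell lookup per user and level, and one sort of $N$ numbers. The upper-bound proofs use only the cell diameters and the monotonicity of $P_{n,j}$ in $j$. Regular grids can therefore be used on $[0,1]^D$, with their cell counts in place of $P_{n,j}$.

## V. Edge Service Placement for Random Crowds

### A. Random Crowd Model

The instances behind Theorem 2 place a whole crowd at one context. We now show that the regret is much smaller for crowds drawn from a population, and that the ASP can exploit this without giving up the guarantee $O(\Phi)$.

**Assumption 2 (Random crowds).** Each crowd is empty or has between $M/2$ and $M$ users. Sizes and weights are otherwise arbitrary and fixed in advance. All contexts are independent, and those at site $n$ have an unknown law $\nu_n$.

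No density or margin condition is imposed. For an integer $r\ge1$, define
$$i_n(r)=\max\{i\ge0:P_{n,i}4^i\le Mr\},\qquad \theta_n(r)=\sqrt{M/r}+\sqrt M\,\epsilon_{i_n(r)}.$$
Let $G_n(r)=M+r\theta_n(r)$ and $G_n(0)=0$. Call an integer vector $(\tau_n)$ *feasible* if $0\le\tau_n\le T$ and $\sum_n\tau_n\le kT$. The complexity for random crowds is
$$\Psi=\max_{(\tau_n)\text{ feasible}}\ \sum_nG_n(\tau_n).\tag{3}$$

### B. Algorithm Structure

Let $\Lambda=\lceil c_0\ln(2NMT)\rceil$, where $c_0$ is a sufficiently large universal constant. MUSE-R records demands at levels $0,\dots,i_n(T)$. Note that $J_n\le i_n(T)$. It forms $\bar\mu_n^t$ and $e_n^t$ from levels $1,\dots,i_n(T)$ as before, but with $\ell(p)=\Lambda$ throughout. For each nonempty crowd it computes two estimates.

*The safe estimate* is valid for every crowd. Suppose that user $m$ lies in the level-$J_n$ cell $p$, which contains $c_p$ users of the current crowd. Let $K_p=\Lambda w_{J_n}c_p$. Let $\tilde\mu_m$ be the average of the first $K_p$ demands recorded in $p$, with each missing demand replaced by $\bar\mu_n^t(x_m)$. Call the user *short* if any demand is missing. Put
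$$Y_n^t=\sum_mu_m\tilde\mu_m,\qquad W_n^t=\sum_{m\text{ short}}e_n^t(x_m),\qquad\Delta_n=3M\epsilon_{J_n}.$$

*The corrected estimate* subtracts the average optimism of the individual bounds. A *visit* is a rental with a nonempty crowd. If the site has had fewer than two visits, set $X_n^t=M$. Otherwise, let $r\in\{1,2,4,\dots\}$ be largest such that the site has had at least $2r$ visits. Let $\bar\mu^\circ$ and $e^\circ$ be its two functions just after visit $r$, and put
$$\mathcal A=\{x:e^\circ(x)\le\theta_n(r)\}.$$
Let $\hat\beta$ be the average of $(\bar\mu^\circ(x_m)-d_m)\mathbf 1_{\mathcal A}(x_m)$ over all users of visits $r+1,\dots,2r$. Set
$$X_n^t=\sum_{m\in\mathcal M_n^t}u_m\Big[\bar\mu^\circ(x_m)\mathbf 1_{\mathcal A}(x_m)+\bar\mu_n^t(x_m)\mathbf 1_{\mathcal A^c}(x_m)-\hat\beta\Big]+\Lambda^2\theta_n(r).\tag{4}$$

**Algorithm 2 (MUSE-R).** In each slot $t$:

1. Let $I_n^t$ be the point of $[Y_n^t-\Delta_n,\,Y_n^t+\Delta_n]$ nearest to $X_n^t$. For an empty crowd, set $I_n^t=W_n^t=0$.
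2. Let $\mathcal S^t$ consist of the $b$ sites with the largest $I_n^t$.
3. If $\sum_{s\le t}\sum_{n\in\mathcal S^s}W_n^s>\Phi$, discard all data and run MUSE from this slot on.
4. Otherwise, rent $\mathcal S^t$ and record the demands.

### C. Analysis of the Regret

**Theorem 3 (Regret bound for MUSE-R).** *Let Assumption 1 hold.*

*(i) For every sequence of crowds, $R(T)\le50\Phi$.*

*(ii) If Assumption 2 also holds, then $R(T)\lesssim\Lambda^3\Psi$.*

*Proof.* See Appendix C.

**Theorem 4 (Lower bound for random crowds).** *Let $b\le N/2$. For every algorithm there is an instance satisfying Assumptions 1 and 2 on which $R(T)\gtrsim\Psi$.*

*Proof.* See Appendix D.

**Corollary 2.** *In the setting of Corollary 1,*
$$\Psi\asymp N(MT_0)^\gamma/\sqrt M+N\sqrt{MT_0}+NM.$$

*Proof.* For $r\ge1$ we have $G_n(r)\asymp M+\sqrt{Mr}+(Mr)^\gamma/\sqrt M$, and the right side is concave and increasing. Jensen's inequality gives the upper bound. The choice $\tau_n=\lfloor T_0\rfloor$ gives the lower bound. ∎

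For example, fix $N$ and $b$, and take $\alpha=1$, $D=2$ and $M=\sqrt T$. Up to logarithms, the bound of [1] is $T^{13/10}$ and the worst-case optimum is $T^{9/8}$. MUSE-R attains this optimum, and it attains $T^{7/8}$ on random crowds.

## VI. Conclusion

We characterized the minimax regret of edge service placement up to a universal constant. We also showed that random crowds reduce its leading term by a factor $\sqrt M$, up to logarithms, and that one algorithm achieves both rates. For random crowds, the gap $\Lambda^3$ and the lower bound for $b>N/2$ remain open. We have not treated overlapping coverage or crowds that react to past placements.

## Appendix A. Proof of Theorem 1

Splitting (1) at $J$ and at $J_n$ gives $\Phi=\Phi_1+\Phi_2$, where
$$\Phi_1=M\sum_n\sum_{j=1}^{J_n}\epsilon_jQ_{n,j},\qquad\Phi_2=MT\Big(k\epsilon_J+\sum_n(\epsilon_{J_n}-\epsilon_J)\Big).$$
We use two elementary bounds:
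$$MT\sum_{n\in\mathcal S}\epsilon_{J_n}\le\Phi_2\quad\text{if }|\mathcal S|\le k,\qquad\qquad\sum_{j=1}^{J_n}\epsilon_j4^{-\ell_{n,j}}\le\frac{\epsilon_{J_n}}2.\tag{5}$$
Since $\epsilon_i=\epsilon_h+\sum_{j=i+1}^h\epsilon_j$ for $i\le h$, every $h$ between $0$ and the deepest level satisfies
$$e_n^t(x)\le\epsilon_h+\sum_{j=1}^h\epsilon_j\mathbf 1\{\text{the level-}j\text{ cell of }x\text{ is not ready}\}.\tag{6}$$

Let $\xi_m=d_m-\mu_n(x_m)$ be the noise of user $m$. Fix the crowds and list the served users in chronological order. Suppose that each coefficient $\lambda_m$ is determined before $d_m$ is revealed, and that $\sum_m\lambda_m^2\le v$ always. By Hoeffding's lemma, the partial sums make $\exp(s\sum\lambda_m\xi_m-s^2\sum\lambda_m^2/8)$ a supermartingale. Hence
$$\Pr\Big\{\Big|\sum_m\lambda_m\xi_m\Big|>y\Big\}\le2\exp(-2y^2/v).\tag{7}$$

For a cell $p$ of level $j$, let $\bar\xi_{p,\ell}$ be the mean noise of its first $4^j\ell$ demands. Put $\zeta_{p,\ell}=(|\bar\xi_{p,\ell}|-\epsilon_j)^+$, with $\zeta_{p,\ell}=0$ if that many demands are never recorded. By (7),
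$$\mathbb E\zeta_{p,\ell}\le\int_{\epsilon_j}^\infty2\exp(-2\cdot4^j\ell y^2)\,dy\le\frac{\epsilon_j}{2\ell}\exp(-2\ell).$$
Since $\sum_{\ell\ge1}(4\exp(-2))^\ell/\ell<1$, it follows that
$$\sum_{\ell\ge1}4^\ell\,\mathbb E\zeta_{p,\ell}\le\epsilon_j/2.\tag{8}$$

For $x$ in a ready cell $p$, the offer minus $\mu_n(x)$ lies between $\epsilon_j+\bar\xi_{p,\ell(p)}$ and $5\epsilon_j+\bar\xi_{p,\ell(p)}$. Let $Z_n^t(x)$ be the sum of $\zeta_{p,\ell(p)}$ over the ready cells containing $x$. Then
$$-Z_n^t(x)\le\bar\mu_n^t(x)-\mu_n(x)\le6e_n^t(x)+Z_n^t(x).\tag{9}$$

Because $\mathcal S^t$ maximizes the sum of the indices, the regret of slot $t$ is at most
$$\sum_{n\in\mathcal S^{*t}\setminus\mathcal S^t}(V_n^t-I_n^t)+\sum_{n\in\mathcal S^t\setminus\mathcal S^{*t}}(I_n^t-V_n^t).\tag{10}$$
Let $\mathcal B^{*t}$ be the oracle's minority side. Every site in (10) lies in $\mathcal B^t\cup\mathcal B^{*t}$. Therefore $R(T)\le6\,\mathbb ER_e+\mathbb ER_\zeta$, where
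$$R_e=\sum_t\sum_{n\in\mathcal S^t\setminus\mathcal S^{*t}}\sum_{m\in\mathcal M_n^t}e_n^t(x_m),\qquad R_\zeta=\sum_t\sum_{n\in\mathcal B^t\cup\mathcal B^{*t}}\sum_{m\in\mathcal M_n^t}Z_n^t(x_m).$$

**Lemma 1 (Bound for $R_e$).** *On every run, $R_e\le5\Phi$.*

*Proof.* Apply (6) with $h=J_n$. By (5), the terms $\epsilon_{J_n}$ contribute at most $\Phi_2$.

Fix a cell of level $j$, with final counter $a$ and final parameter $\ell$. At most $4^j\ell+M$ served users meet it while it is not ready, because it holds fewer than $4^j\ell$ demands before the last slot in which this happens. If $\ell>\ell_{n,j}$, then (2) gives
$$a\ge4^j4^{\ell-1}\ge4^j4^{\ell_{n,j}}(\ell-\ell_{n,j}).$$
So in every case the cell contributes at most
$$\epsilon_j\big(M+4^j\ell_{n,j}+a4^{-\ell_{n,j}}\big).$$

Summed over all cells, the first terms give at most $\Phi_1$. At a site with $J_n\ge1$, the second terms give at most
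$$P_{n,J_n}2^{J_n}\sum_{i\ge0}(i+1)2^{-i}\le4M\epsilon_{J_n}Q_{n,J_n},$$
so their total is at most $4\Phi_1$. A user on the minority side increments one counter per level, so by (5) the third terms give at most $\Phi_2/2$. Thus $R_e\le5\Phi_1+\frac32\Phi_2$. ∎

**Lemma 2 (Bound for $R_\zeta$).** *$\mathbb ER_\zeta\le\Phi$.*

*Proof.* Each user at a site of $\mathcal B^t$ increments the counters of its cells. By (2), at most $Mw_j4^\ell+M\le2Mw_j4^\ell$ such users meet a given level-$j$ cell while its parameter is $\ell$. By (8), the expected contribution of the cell is at most $Mw_j\epsilon_j$. The sum over cells is $\Phi_1$.

The users at the sites of $\mathcal B^{*t}$ are deterministic. For each of them, bound $Z_n^t(x_m)$ by the sum of $\zeta_{p,\ell}$ over its cells and over all $\ell\ge\ell_{n,j}$. By (8) and (5), this has expectation at most $\epsilon_{J_n}/4$. These users therefore contribute at most $\Phi_2/4$. ∎

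*Proof of Theorem 1.* The two lemmas give $R(T)\le30\Phi+\Phi$. ∎

## Appendix B. Proof of Theorem 2

We use Bernoulli demands and draw the functions $\mu_n$ independently at random. A lower bound on the average regret then holds for some fixed instance.

Put $F_n(\tau)=M\sum_{j\ge1}\epsilon_j\min\{\tau,Q_{n,j}\}$. By the definition of $J$, there are integers $\tau_n$ with sum $kT$ such that
$$\min\{T,Q_{n,J}\}\le\tau_n\le\min\{T,Q_{n,J+1}\},$$
where the left side is read as $0$ if $J=0$. Comparing terms level by level gives $\sum_nF_n(\tau_n)=\Phi$.

Write the list $1,\dots,T$ out $k$ times and cut it into consecutive pieces of lengths $\tau_n$. This gives site $n$ a set of $\tau_n$ distinct *active* slots, with at most $k$ active sites in any slot. We complete the instance in one of two ways.

- *If $b\le N/2$*, the $b$ sites with the smallest $F_n(\tau_n)$ become references. They always have $M$ users of weight $1$ at a fixed context, and $\mu_n\equiv1/2$. The other sites are *test sites* and are empty when inactive. They carry at least half of $\sum_nF_n(\tau_n)$.
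- *Otherwise*, all sites are test sites. An inactive site has $M$ users of weight $1$ at a fixed parking point of $\mathcal Z_{n,1}$, where $\mu_n$ will equal $1/2$. We delete this point from every $\mathcal Z_{n,j}$. Since $P_{n,j}\ge2$, this reduces $P_{n,j}$ and $F_n$ by a factor of at most $2$.

In both cases, in every slot at most $b$ sites have utility above $M/2$, and at least $b$ have utility at least $M/2$. The oracle therefore earns $bM/2+\sum_n(V_n^t-M/2)^+$. The regret of the slot is at least the sum of the nonnegative *site losses*
$$(V_n^t-M/2)^+-\mathbf 1\{n\in\mathcal S^t\}(V_n^t-M/2).\tag{11}$$

Fix a test site with $\tau\ge1$ active slots and drop the index $n$. Active slots that are not used below are made inactive.

A *trial* $(y,j,w,g)$ has a point $y\in\mathcal Z_j$ and integers $1\le w\le w_j$ and $g\ge1$. Put $\delta=\epsilon_j/2$. The trial occupies the next $gw$ active slots, each with $M$ users of context $y$ and weight $1/(1+\delta)$. It has a bump $\phi(x)=(\delta-\rho(x,y))^+$ and an independent hidden bit $\omega$ with $\Pr\{\omega=1\}=1/(1+g)$. Given a list of trials, set
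$$\mu=\tfrac12+\max_{\text{trials}}\omega\phi.$$
This function satisfies Assumption 1 and equals $1/2$ at the parking point. Bumps of the same level with different centres have disjoint supports. A trial is *clean* if no other bump with bit $1$ is positive at its point.

**Lemma 3 (Loss of one trial).** *Suppose that the bump of a trial vanishes at the points of all earlier trials. Given that the trial is clean, its expected loss is at least $Mw\epsilon_j/40$.*

*Proof.* Condition on all other bits at all sites, with values that make the trial clean. During the trial the utility is $M/2-\kappa$ if $\omega=0$ and $M/2+\kappa$ if $\omega=1$, where
$$\kappa=\frac{M\delta}{2(1+\delta)}\ge\frac{M\epsilon_j}5.$$

Let $E$ be the event that the site is rented at least $w/2$ times during the trial. This event is decided after seeing the demands of at most $(w-1)/2$ of those rentals. No other observation made up to that time has a conditional law that depends on $\omega$.

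The divergence of Bernoulli$(\frac12+\delta)$ from Bernoulli$(\frac12)$ is at most $4\delta^2=4^{-j}$, and $(w-1)M<4^j$. By the chain rule, the divergence between the two stopped histories is at most $1/2$. Pinsker's inequality gives $\Pr_0(E)+\Pr_1(E^c)\ge1/2$. The expected loss is therefore at least
$$\frac g{1+g}\cdot\frac{\kappa w}2\Pr\nolimits_0(E)+\frac1{1+g}\cdot\frac{\kappa gw}2\Pr\nolimits_1(E^c)\ge\frac{\kappa w}8.\qquad∎$$

**Lemma 4 (Loss of one site).** *Some list of trials fits in $\tau$ active slots and has expected loss $\gtrsim F(\tau)$.*

*Proof.* Enumerate the points of the sets $\mathcal Z_j$ as $y_1,y_2,\dots$, so that every $\mathcal Z_j$ is an initial segment. Let $r_a=\epsilon_j$ for the first $j$ with $y_a\in\mathcal Z_j$, and let $r_a=0$ if there is no $a$-th point. The sequence $(r_a)$ is nonincreasing, and
$$\sum_j\epsilon_j\min\{\tau,P_j\}=2\sum_{a\le\tau}r_a.$$

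Let $i\ge1$ be the first level with $Q_i>\tau$. Levels $j\ge i$ contribute $2\tau\epsilon_i$ to $F(\tau)/M$. For $1\le j<i$ we have $P_j\le\tau$ and $Q_j\le P_j+P_j4^j/M$. If $i>1$, then
$$\sum_{j<i}P_j2^j/M\le2\epsilon_{i-1}Q_{i-1}\le4\tau\epsilon_i.$$
Hence
$$F(\tau)\le6M\tau\epsilon_i+2M\sum_{a\le\tau}r_a.\tag{12}$$
We give one list for each term and use the list for the larger term.

*First term.* Since $\tau<P_iw_i$, we can split the $\tau$ slots into level-$i$ trials with $g=1$ at distinct points. All of them are clean. Lemma 3 gives a loss of at least $M\tau\epsilon_i/40$.

*Second term.* If $\tau<32$, one trial with $j=w=g=1$ has loss at least $M/80$, which suffices. Otherwise, choose the integer $H\ge0$ with $32\cdot2^H\le\tau<64\cdot2^H$.

For each $h\in\{0,\dots,H\}$ with $r_{2^h}>0$, form the block of indices $2^{h-1}<a\le2^h$. In increasing order of $a$, run a trial at $y_a$ with
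$$\epsilon_j=r_{2^h},\qquad w=1,\qquad g=g_h=\lceil7\cdot2^{(H-h)/2}\rceil.$$
The total duration is at most $\sum_h2^hg_h\le32\cdot2^H\le\tau$.

The points of all earlier trials belong to the same set $\mathcal Z_j$ as $y_a$, so the hypothesis of Lemma 3 holds. Each block has at most one bump that is positive at a given point. A trial therefore fails to be clean with probability at most $\sum_h1/g_h<1/2$. By Lemma 3 and the monotonicity of $(r_a)$, the expected loss is at least
$$\frac M{80}\sum_{h=0}^H2^{h-1}r_{2^h}\ \ge\ \frac M{160}\sum_{a\le2^H}r_a\ \ge\ \frac M{160\cdot64}\sum_{a\le\tau}r_a.\qquad∎$$

*Proof of Theorem 2.* Apply Lemma 4 at each test site and sum the losses (11). ∎

## Appendix C. Proof of Theorem 3

We analyze the run with step 3 disabled. It agrees with the actual run until the switch.

Let $\mathcal G$ be the event that the following bounds hold at every site whenever the quantities are defined.

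1. In each cell of level $1\le j\le i_n(T)$, the mean noise of the first $\Lambda4^j$ demands is at most $\epsilon_j$ in absolute value.
2. In each slot, the part of $Y_n^t$ that comes from the noise of the recorded demands, excluding the replacements, is at most $M\epsilon_{J_n}$ in absolute value.
3. For each power of two $r$, the sum of $\xi_m\mathbf 1_{\mathcal A}(x_m)$ over visits $r+1,\dots,2r$ is at most $\sqrt{\Lambda rM}$ in absolute value.

Given the crowds, (7) shows that each bound fails with probability at most $2\exp(-2\Lambda)$. For the second, each of the first $K_p$ demands of $p$ has a coefficient of at most $c_p/K_p$, which is fixed by the crowd of slot $t$. The squared coefficients sum to at most
$$\sum_p\frac{c_p^2}{K_p}\le\frac M{\Lambda w_{J_n}}\le\frac{M^2\epsilon_{J_n}^2}\Lambda.$$
There are at most $3NMT$ bounds, so $\Pr(\mathcal G^c)\le1/(2T)$ when $c_0$ is large.

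**Lemma 5 (Safe estimate).** *On $\mathcal G$,*
$$0\le\bar\mu_n^t-\mu_n\le6e_n^t,\qquad-\Delta_n\le Y_n^t-V_n^t\le\Delta_n+6W_n^t.$$

*Proof.* The first claim is (9) with $Z_n^t=0$. The difference $Y_n^t-V_n^t$ has three parts. The noise is at most $M\epsilon_{J_n}$ in absolute value. The variation of $\mu_n$ within cells contributes at most $2M\epsilon_{J_n}$ in absolute value. By the first claim, the replacements contribute an amount in $[0,6W_n^t]$. ∎

*Proof of Theorem 3(i).* On $\mathcal G$, Lemma 5 gives
$$-2\Delta_n\le I_n^t-V_n^t\le2\Delta_n+6W_n^t.$$
By (10), (5) and the switching rule, the regret before the switch is at most $12\Phi_2+6\Phi\le18\Phi$. On $\mathcal G^c$, the slots before the switch contribute at most $kM/2$ in expectation. This is at most $\Phi$, by the term $j=1$ of (1).

Conditionally on the history at the switch, Theorem 1 applies to the remaining crowds, padded with empty slots. It adds at most $31\Phi$. The total is at most $50\Phi$. ∎

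From now on let Assumption 2 hold. We drop the index $n$ when considering one site, and write $\nu h=\int h\,d\nu$.

Let $h$ be a bounded function determined before slot $t$, and let $v_m\in[0,1]$ be fixed weights. By Bernstein's inequality, with probability at least $1-2\exp(-\Lambda)$,
$$\Big|\sum_{m\in\mathcal M^t}v_m\big(h(x_m)-\nu h\big)\Big|\le\sqrt{2\Lambda|\mathcal M^t|\,\nu(h^2)}+2\Lambda\|h\|_\infty.\tag{13}$$
If $h\ge0$ and $v_m\equiv1$, this implies
$$\Big|\sum_{m\in\mathcal M^t}h(x_m)-|\mathcal M^t|\,\nu h\Big|\le\tfrac12|\mathcal M^t|\,\nu h+3\Lambda\|h\|_\infty.\tag{14}$$

Let $\mathcal G'$ be the event that (13) holds at every site and in every slot, both for $v_m\equiv1$ and for $v_m=u_m$, for the following functions:

- the indicator of each cell of level $0,\dots,i(T)$;
- $\min\{e^t,\theta(r)\}^2$, for each $r\le T$;
- $f=(\bar\mu^\circ-\mu)\mathbf 1_{\mathcal A}$ and $\mathbf 1_{\mathcal A^c}$, for each power of two $r$ such that visit $r$ precedes slot $t$.

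There are $O(NMT^2)$ requirements, so $\Pr(\mathcal G'^c)\le1/(2T)$ when $c_0$ is large. The event covers every slot, whether or not the site is rented. It therefore applies to the visits, even though they are selected using the contexts. We work on $\mathcal G\cap\mathcal G'$.

Let $c_p^*$ be the largest number of users that a single crowd has in cell $p$. By (14),
$$\sum_{p\text{ of level }j}c_p^*\lesssim M+\Lambda P_j.\tag{15}$$
For a served user, write $e_m$ for $e^t(x_m)$ in that user's slot.

**Lemma 6 (Sums of widths).**

*(a) For any set of at most $z\ge1$ served users at one site, and any $0\le i\le i(T)$,*
$$\sum e_m\lesssim M+\Lambda\big(z\epsilon_i+\sqrt{zP_i}\big).$$
*In particular, if $z\lesssim\Lambda^2r$ with $1\le r\le T$, the sum is $\lesssim\Lambda^3G(r)$.*

*(b) Over the users of the first $r$ visits, $\sum e_m^2\lesssim\Lambda^2r\,\theta(r)^2$.*

*Proof.* At most $\Lambda4^j+c_p^*$ served users meet a level-$j$ cell $p$ before it is ready. By (15), the total for level $j$ is $\lesssim M+\Lambda P_j4^j$.

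(a) For $h\le i$, inequality (6) now gives
$$\sum e_m\lesssim z\epsilon_h+M+\Lambda P_i2^h\mathbf 1\{h\ge1\}.$$
Take the largest $h\le i$ such that $h=0$ or $4^hP_i\le z$. Then $P_i2^h\le\sqrt{zP_i}$ if $h\ge1$, and $\epsilon_h\le\epsilon_i+2\sqrt{P_i/z}$. This proves the first claim. For the second, take $i=i(r)$ and use $P_i\le Mr\epsilon_i^2$.

(b) Let $i=i(r)$. If $e_m>\epsilon_i$, then $e_m=2\epsilon_j$ for some level $1\le j\le i$ at which the user's cell is not ready. Hence
$$\sum e_m^2\lesssim rM\epsilon_i^2+\sum_{j=1}^i(M4^{-j}+\Lambda P_j)\lesssim M+\Lambda^2rM\epsilon_i^2,$$
where we used $i\le\Lambda$ and $P_i\le Mr\epsilon_i^2$. The right side is at most $\Lambda^2r\,\theta(r)^2$. ∎

**Lemma 7 (Corrected estimate).** *Suppose that a nonempty crowd is evaluated by (4) with parameter $r$. Then $O(\Lambda^2)$ of its users lie outside $\mathcal A$, and*
$$0\le X^t-V^t\le2\Lambda^2\theta(r)+6\sum_{m\in\mathcal M^t:\,x_m\notin\mathcal A}e^t(x_m).$$

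*Proof.* Write $\theta=\theta(r)$. In MUSE-R a ready cell stays ready, so $e^s\ge e^\circ$ if $s$ is the slot of one of the first $r$ visits. Each visit has at least $M/2$ users. Applying (14) to $\min\{e^s,\theta\}^2$ gives
$$\frac M4\,\nu\big(\min\{e^\circ,\theta\}^2\big)\le\sum_{m\in\mathcal M^s}e_m^2+3\Lambda\theta^2.$$
Average over these $r$ visits and use Lemma 6(b) to get
$$M\,\nu\big(\min\{e^\circ,\theta\}^2\big)\lesssim\Lambda^2\theta^2.\tag{16}$$
In particular $M\nu(\mathcal A^c)\lesssim\Lambda^2$, and (14) gives the first claim.

By Lemma 5, $0\le f\le6\min\{e^\circ,\theta\}$. Thus (13) and (16) show that, in every slot after visit $r$ and for both choices of weights,
$$\Big|\sum_mv_m\big(f(x_m)-\nu f\big)\Big|\lesssim\Lambda^{3/2}\theta.\tag{17}$$

The number $\hat\beta$ is the average of $f(x_m)-\xi_m\mathbf 1_{\mathcal A}(x_m)$ over $r$ such slots, which contain at least $rM/2$ users. By (17) and the third bound of $\mathcal G$,
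$$M|\hat\beta-\nu f|\lesssim\Lambda^{3/2}\theta+\sqrt{\Lambda M/r}\lesssim\Lambda^{3/2}\theta.$$

Finally, (4) can be written as
$$X^t-V^t=\sum_mu_m\big(f(x_m)-\nu f\big)+(\nu f-\hat\beta)\sum_mu_m+\sum_{m:\,x_m\notin\mathcal A}u_m(\bar\mu^t-\mu)(x_m)+\Lambda^2\theta.$$
The first two terms together are at most $C\Lambda^{3/2}\theta$ in absolute value, where $C$ does not depend on $c_0$. This is at most $\Lambda^2\theta$ when $c_0$ is large. Lemma 5 bounds the third term on both sides. ∎

**Lemma 8 (Short users).** *With $Q=Q_{n,J_n}$, we have $\sum_{t:\,n\in\mathcal S^t}W_n^t\lesssim\Lambda^3G_n(Q)$.*

*Proof.* Write $w=w_{J_n}$. A user in cell $p$ can be short only while $p$ holds fewer than $\Lambda wc_p^*$ demands. So at most $(\Lambda w+1)c_p^*$ served users in $p$ are short. By (15), the site has $\lesssim\Lambda^2Q+\Lambda Mw$ short served users.

Split them into two sets, of sizes $\lesssim\Lambda^2Q$ and $\lesssim\Lambda Mw$. Since $1\le Q\le T$, Lemma 6(a) bounds the contribution of the first set by $O(\Lambda^3G_n(Q))$. For the second set, apply Lemma 6(a) with $i=J_n$ and use
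$$Mw\,\epsilon_{J_n}\le M+2^{J_n}\le M+\sqrt{MQ},\qquad\sqrt{MwP_{n,J_n}}=\sqrt{MQ}.$$
Its contribution is $\lesssim\Lambda^2(M+\sqrt{MQ})\le\Lambda^2G_n(Q)$. ∎

*Proof of Theorem 3(ii).* If $kT<N$, taking $\tau_n=1$ at $kT$ sites gives $\Psi\ge kTM\ge R(T)$. So assume $kT\ge N$, in which case $\Psi\ge NM$.

The vector with entries $Q_{n,J_n}\mathbf 1\{J_n\ge1\}$ is feasible. A site with $J_n=0$ has $G_n(Q_{n,0})=G_n(1)\le3M$. Lemma 8 therefore gives a universal constant $C_1$ such that, on $\mathcal G\cap\mathcal G'$,
$$\sum_t\sum_{n\in\mathcal S^t}W_n^t\le C_1\Lambda^3\Psi.\tag{18}$$
If $\Phi\le C_1\Lambda^3\Psi$, the claim follows from part (i), applied conditionally on the crowds. Otherwise, (18) shows that there is no switch on $\mathcal G\cap\mathcal G'$.

On that event, every nonempty crowd has $X_n^t\ge V_n^t$ and $Y_n^t+\Delta_n\ge V_n^t$. Also, $I_n^t$ lies between $\min\{X_n^t,Y_n^t+\Delta_n\}$ and $\max\{X_n^t,Y_n^t-\Delta_n\}$. Hence
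$$0\le I_n^t-V_n^t\le(X_n^t-V_n^t)+6W_n^t.$$
Empty crowds have $I_n^t=V_n^t=0$. By (10) and (18), it remains to sum $X_n^t-V_n^t$ over the visits with $n\in\mathcal S^t\setminus\mathcal S^{*t}$. Let $\tau_n$ be the number of these visits at site $n$. The vector $(\tau_n)$ is feasible.

Fix a site with $\tau=\tau_n\ge1$. At most two of these visits use $X^t=M$. If the $s$-th uses (4), then at least $s-1$ visits precede it, so its parameter satisfies $r\ge s/4$.

The function $\theta$ is nonincreasing. Since $P_i$ is nondecreasing, $i(r)\ge i(\tau)-\lceil\log_4(\tau/r)\rceil$ for $r\le\tau$, and so $\theta(r)\le2\sqrt{\tau/r}\,\theta(\tau)$. It follows that
$$\sum_{s\le\tau}\theta(\lceil s/4\rceil)\le16\,\tau\theta(\tau).$$

By Lemma 7, these visits have $O(\Lambda^2\tau)$ users in total outside their sets $\mathcal A$. Lemmas 7 and 6(a) now bound the sum at this site by $O(\Lambda^3G_n(\tau_n))$. Summing over sites gives $O(\Lambda^3\Psi)$. The complement of $\mathcal G\cap\mathcal G'$ contributes at most $kM\le\Psi$. ∎

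## Appendix D. Proof of Theorem 4

Take $(\tau_n)$ attaining (3). Use the construction of Appendix B for $b\le N/2$, choosing as references the $b$ sites with the smallest $G_n(\tau_n)$. For a test site with $\tau\ge1$ active slots,
$$G(\tau)=M+\sqrt{M\tau}+\sqrt M\,\tau\,\epsilon_{i(\tau)}.$$
For each term we give a construction that satisfies Assumption 2 and whose expected loss (11) is at least a constant times that term.

*First two terms.* A single trial uses a single context, so it satisfies Assumption 2 with $\nu$ a point mass. By Lemma 3, the trial with $j=w=g=1$ has loss at least $M/80$.

Next, let $j\ge1$ be the first level with $w_j\ge\tau$. Then $4^{j-1}\le M\tau$. The trial with this $j$, $w=\tau$ and $g=1$ has loss at least $M\tau\epsilon_j/40\ge\sqrt{M\tau}/80$.

*Third term.* Let $j=i(\tau)+1$, so that $M\tau<P_j4^j$, and let $\delta=\epsilon_j/8$. Take $\nu$ uniform on $\mathcal Z_j$, with $M$ users of weight $1$ in each active slot. Set $\mu(z)=\frac12+\delta s_z$ on $\mathcal Z_j$, where the $s_z$ are independent uniform signs. This function is $1$-Lipschitz, and it extends to a $1$-Lipschitz function from $\mathcal X$ to $[0,1]$.

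Fix an active slot with $c_z$ users at $z$. Then $V-M/2=\delta\Sigma$, where $\Sigma=\sum_zc_zs_z$. Reveal to the learner the demands of all earlier users at this site, served or not. Let $\hat s_z$ be the posterior mean of $s_z$, and let $\hat\Sigma=\sum_zc_z\hat s_z$. Both $\Sigma$ and $\hat\Sigma$ have mean zero, so the expected loss in this slot is at least
$$\delta\big(\mathbb E\Sigma^+-\mathbb E\hat\Sigma^+\big)=\frac\delta2\big(\mathbb E|\Sigma|-\mathbb E|\hat\Sigma|\big).\tag{19}$$

Given all contexts, the $\hat s_z$ are independent and have mean zero. Suppose that $q$ earlier users were at $z$, and let $\pi_\pm$ be the laws of their demands under $s_z=\pm1$. Then
$$\mathbb E\hat s_z^2=\frac12\sum\frac{(\pi_+-\pi_-)^2}{\pi_++\pi_-}\le\sum\big(\sqrt{\pi_+}-\sqrt{\pi_-}\big)^2=2\big(1-(1-4\delta^2)^{q/2}\big)\le8q\delta^2.$$
The number $q$ is independent of the current counts $c=(c_z)$, and its mean is at most $M\tau/P_j<4^j$. Hence $\mathbb E[\,|\hat\Sigma|\mid c\,]\le\|c\|_2/\sqrt8$.

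Given $c$, we have $\mathbb E\Sigma^2=\|c\|_2^2$ and $\mathbb E\Sigma^4\le3\|c\|_2^4$. Hölder's inequality then gives $\mathbb E[\,|\Sigma|\mid c\,]\ge\|c\|_2/\sqrt3$. Since $\|c\|_2\ge\sqrt M$, the quantity (19) is at least $\delta\sqrt M/10$. Over the $\tau$ active slots, the loss is at least $\sqrt M\,\tau\,\epsilon_{i(\tau)}/160$.

At each test site, use the construction for the largest of its three terms. The test sites carry at least half of $\Psi$, so summing their losses gives $R(T)\gtrsim\Psi$. ∎
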